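\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\Ul}{\underline U}
\newcommand{\Uu}{\overline U}
\DeclareMathOperator{\Tr}{Tr}

\title{Derivative-free a posteriori bounds\\ for the Uncertain Volatility Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
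\maketitle

\begin{abstract}
We construct lower and upper bounds for European option prices in the nondegenerate Uncertain Volatility Model, for payoffs that are Lipschitz in the log-prices. The bounds use only the values of a candidate pricing function on a time grid, and the candidate need only be measurable with at most exponential growth. They enclose the continuous-time price with no discretization remainder, and the upper bound involves only Gaussian integrals and finite-dimensional maximizations. We then estimate the length of the resulting interval. On an explicit grid of $N$ steps, refined near maturity, a candidate with uniform error $\delta$ gives a length at most $C/N+6N\delta$, where $C$ depends on the model and on the Lipschitz constant of the payoff. An example shows that both terms have the right order. Accuracy of the values alone therefore yields an interval of order $\sqrt\delta$, whereas the Hessian-based upper bound of Abbas-Turki, Chassagneux, Lemor, Loeper and Sananes can diverge along candidates whose error vanishes in $C^1$. The main tool is a local decay estimate for the loss caused by freezing the optimal control.
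\end{abstract}

\section{Introduction}

In this work, we ask how tightly the price of a European option in the Uncertain Volatility Model (UVM) can be enclosed once an approximation of the pricing function is available. In this model \cite{ALP95,Lyo95}, volatilities and correlations are only known to lie in given ranges. The seller's price is the value of a control problem acting on the diffusion coefficient, and it solves the fully nonlinear Black-Scholes-Barenblatt (BSB) equation.

Abbas-Turki, Chassagneux, Lemor, Loeper and Sananes \cite[Propositions 3.2 and 3.3]{ACLLS} attach to a smooth candidate an interval containing the price. Its lower end comes from the feedback selected by the Hessian of the candidate. Its upper end is the value of a second control problem, whose running reward is the BSB residual. On a grid with $N$ steps, the upper bound holds up to a remainder $CN^{-1/4}$ with an unspecified constant. For candidates known only on the grid there is also a consistency defect, for which no rate is given \cite[Propositions 4.1 and 4.2]{ACLLS}. The length of the interval is not estimated, and the authors emphasize that accurate values do not make it small when the derivatives are inaccurate. Derivatives of the candidate also enter the martingale duality of \cite{HLR16}, the residual estimates of \cite{Nak26} and the performance bounds of \cite{JP25}.

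Our objective is to remove this dependence on derivatives and to prove that the interval is short.

We first associate with any measurable candidate $v=(v_k)$ of at most exponential growth, given on an arbitrary grid, two numbers $\Ul_N(v)$ and $\Uu_N(v)$ which enclose the continuous-time price. No remainder or defect appears, and $\Uu_N(v)$ contains no supremum over control processes. For smooth candidates, an intermediate bound converges to the dual bound of \cite{ACLLS} as the mesh tends to zero.

We then work under the nondegeneracy and Lipschitz assumptions used for the discrete results of \cite{ACLLS}, on the grid $t_k=T-T(1-k/N)^4$. Our main result, Theorem~\ref{thm:main}, is
\[
\Uu_N(v)-\Ul_N(v)\leq \frac{CL}{N}+6\sum_{k=1}^N\|v_k-u(t_k,\cdot)\|_\infty ,
\]
where $u$ is the discounted value function in log-prices and $L$ is the Lipschitz constant of the discounted payoff. A space-time candidate with uniform error $\delta$ thus gives an interval of order $\delta^{1/2}$ for a suitable $N$. Nothing is assumed about the optimal control or its switching set. The constant $C$ depends on the model, including its dimension, but it is not needed to compute the interval. The estimate is sharp for our bounds, up to constants. We do not claim that the exponent $1/2$ is optimal among all possible constructions.

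The difficult part is the lower bound. For a discrete-time problem, the loss of a greedy policy is classically bounded by the number of steps times the error in the discrete value function, see \cite{SY94} for the discounted analogue. Here the candidate approximates the continuous-time value function, so one must also sum the losses caused by freezing the control over each step. Evans-Krylov regularity alone bounds this sum by $N^{-\gamma/2}$, where $\gamma\in(0,1)$ depends on the dimension and the ellipticity; compare \cite{Son20}. We instead compare the loss of the locally optimal control with the loss of any other control at larger scales, and absorb the latter into the total loss of the policy. It follows that, under our assumptions and on our grid, piecewise constant controls are first-order accurate. The general orders on uniform grids, which also cover degenerate problems, are $1/6$ in \cite{Kry99} and $1/4$ in \cite{JPR19}. First order is obtained in \cite{JPR19} under a smoothness assumption on the discrete value function.

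Several ingredients are classical. Averages of solutions of a convex equation are supersolutions, a fact underlying both the Evans-Krylov theory \cite{CC95} and Krylov's error analysis \cite{Kry99}. Completing a martingale so that its variance becomes deterministic is a device from martingale limit theory, see e.g.\ \cite{Bol82}. Grids refined near maturity were used for discrete hedging in \cite{Gei02}.

\bigskip
Section~\ref{sec:uvm} sets up the model. The bounds are derived in Section~\ref{sec:bounds}, and their gap is estimated in Section~\ref{sec:gap}. Section~\ref{sec:num} comments on their evaluation. Auxiliary lemmas are proved in Appendix~\ref{app}.

\paragraph{Notation.}
For $z=(t,y)\in\R\times\R^d$, we set $|z|=\max(|t|^{1/2},|y|)$ and $Q_R(z)=\{z':|z'-z|<R\}$. Lipschitz and H\"older conditions in $z$ refer to this distance. The Lebesgue average of $f$ over $Q$ is $\langle f\rangle_Q$. A function $\phi$ has exponential growth if $|\phi(y)|\leq Ke^{K|y|}$ for some $K$. Unless indicated by a subscript, the positive constants $c,C$ depend only on the parameters $d,T,r,A$ of the model.

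\section{The Uncertain Volatility Model}
\label{sec:uvm}

Let $T>0$, $r\geq0$, and let $A\subset\R^{d\times d}$ be a nonempty compact set of volatility matrices. This includes the sets defined in \cite{ACLLS} by bounds on volatilities and correlations. Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\cF_t)$, and let $\cA$ be the set of progressively measurable $A$-valued processes. Under $\alpha\in\cA$, the log-prices follow
\[
dY_t=b(\alpha_t\alpha_t^\top)\,dt+\alpha_t\,dW_t,\qquad Y_0=y_0,\qquad
b(\Sigma)\coloneqq\bigl(r-\tfrac12\Sigma^{ii}\bigr)_{i=1}^d .
\]
For a payoff $g$, put $\Phi(y)=e^{-rT}g(e^y)$. The UVM price is
\[
V_0\coloneqq\sup_{\alpha\in\cA}\E[\Phi(Y_T)].
\]
The following assumptions, which are (H2) and (H3) of \cite{ACLLS}, hold throughout.
\begin{itemize}
\item[\textbf{(H1)}] The matrix $aa^\top$ is positive definite for every $a\in A$.
\item[\textbf{(H2)}] The function $\Phi$ is $L$-Lipschitz on $\R^d$, for some $L>0$.
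\end{itemize}

Let $\cS$ be the convex hull of $\{aa^\top:a\in A\}$, and let $\Lambda$ be the largest eigenvalue of its elements. For $\Sigma\in\cS$ and a standard Gaussian vector $\xi$, define
\[
\cL^\Sigma\phi=b(\Sigma)\cdot\nabla\phi+\tfrac12\Tr[\Sigma D^2\phi],
\qquad
P_h^\Sigma\phi(y)=\E\,\phi\bigl(y+hb(\Sigma)+\sqrt h\,\Sigma^{1/2}\xi\bigr),
\]
and
\[
S_h\phi=\max_{a\in A}P_h^{aa^\top}\phi,\qquad
\bar S_h\phi=\max_{\Sigma\in\cS}P_h^\Sigma\phi,\qquad
\cG_h\phi(y)=\E\,\phi\bigl(y+\sqrt{\Lambda h}\,\xi\bigr).
\]
If $h>0$ and $\phi$ is Borel with exponential growth, then $P_h^\Sigma\phi(y)$ is continuous in $(\Sigma,y)$ by (H1), so the maxima are attained.

Let $u(t,y)$ be the supremum of $\E[\Phi(Y_T)]$ when $Y$ starts from $y$ at time $t$. Thus $V_0=u(0,y_0)$. By time homogeneity, $u$ is defined for all $t\leq T$, including negative times. It solves the BSB equation
\begin{equation}\label{eq:bsb}
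\partial_tu+\max_{a\in A}\cL^{aa^\top}u=0,\qquad u(T,\cdot)=\Phi .
\end{equation}
We call
\[
F^\Sigma\coloneqq-(\partial_t+\cL^\Sigma)u,\qquad\Sigma\in\cS,
\]
the \emph{loss rate} of $\Sigma$. It is affine in $\Sigma$. By \eqref{eq:bsb}, it is nonnegative, and at each point it vanishes for some $\Sigma=aa^\top$ with $a\in A$.

\begin{lemma}\label{lem:reg}
The function $u$ is $C^{1,2}$ for $t<T$. For $-T\leq t<T$ and $\Sigma\in\cS$,
\begin{equation}\label{eq:reg}
|\nabla u|\leq L,\qquad |\partial_tu|+|D^2u|+F^\Sigma\leq\frac{CL}{\sqrt{T-t}} .
\end{equation}
\end{lemma}

See Appendix~\ref{app} for the proof. It\^o's formula now gives, for $\alpha\in\cA$,
\begin{equation}\label{eq:loss}
\ell(\alpha)\coloneqq V_0-\E[\Phi(Y_T)]=\E\int_0^TF^{\alpha_t\alpha_t^\top}(t,Y_t)\,dt ,
\end{equation}
and, for $\Sigma\in\cS$ and $-T\leq t<t+h\leq T$,
\begin{equation}\label{eq:step}
u(t,\cdot)-P_h^\Sigma u(t+h,\cdot)=\int_0^hP_s^\Sigma F^\Sigma(t+s,\cdot)\,ds\geq0 .
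\end{equation}

\section{A posteriori error control}
\label{sec:bounds}

We begin with an inequality which dominates every continuous-time control by constant ones, after a Gaussian smoothing. Summing it along a grid gives the upper bound.

\subsection{A one-step dual inequality}

\begin{proposition}[One-step inequality]\label{prop:onestep}
Let $\phi$ be Borel with exponential growth. For every $\alpha\in\cA$ and $0\leq t<t+h\leq T$,
\[
\E\bigl[\cG_h\phi(Y_{t+h})\mid\cF_t\bigr]\leq\cG_h\bar S_h\phi(Y_t).
\]
\end{proposition}

\begin{proof}
Set $\Sigma=h^{-1}\int_t^{t+h}\alpha_s\alpha_s^\top ds\in\cS$ and $M=\int_t^{t+h}\alpha_s\,dW_s$. Since $b$ is affine, $Y_{t+h}=Y_t+hb(\Sigma)+M$. Let $\xi,\xi'$ be independent standard Gaussian vectors, independent of $W$, and put
\[
Z=M+\sqrt h\,(\Lambda I-\Sigma)^{1/2}\xi .
\]
For $\theta\in\R^d$, integrating first in $\xi$ and using the bounded exponential martingale, we get
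\[
\E[e^{i\theta\cdot Z}\mid\cF_t]
=e^{-h\Lambda|\theta|^2/2}\,\E\bigl[e^{i\theta\cdot M+h\theta^\top\Sigma\theta/2}\mid\cF_t\bigr]
=e^{-h\Lambda|\theta|^2/2}.
\]
Hence $Z$ has law $\mathcal N(0,h\Lambda I)$ and is independent of $\cF_t$. Given $\cF_{t+h}$, the vector $(\Lambda I-\Sigma)^{1/2}\xi+\Sigma^{1/2}\xi'$ has law $\mathcal N(0,\Lambda I)$. Therefore
\begin{align*}
\E[\cG_h\phi(Y_{t+h})\mid\cF_t]
&=\E\bigl[\phi\bigl(Y_t+Z+hb(\Sigma)+\sqrt h\,\Sigma^{1/2}\xi'\bigr)\mid\cF_t\bigr]\\
&=\E[P_h^\Sigma\phi(Y_t+Z)\mid\cF_t]
\leq\E[\bar S_h\phi(Y_t+Z)\mid\cF_t]=\cG_h\bar S_h\phi(Y_t).\qedhere
\end{align*}
\end{proof}

\subsection{Primal-dual bounds induced by a measurable candidate}

Fix a grid $0=t_0<\dots<t_N=T$, with steps $h_k=t_{k+1}-t_k$. Let $\cA_N$ be the set of controls equal on each $[t_k,t_{k+1})$ to an $\cF_{t_k}$-measurable matrix $a_k\in A$. A \emph{candidate} is a family $v=(v_1,\dots,v_N)$ of Borel functions with exponential growth, meant to approximate $u_k\coloneqq u(t_k,\cdot)$. A function $v(t,y)$ is used through its restrictions $v_k=v(t_k,\cdot)$.

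Choose Borel selectors
\[
a_k^v(y)\in\operatorname*{arg\,max}_{a\in A}P_{h_k}^{aa^\top}v_{k+1}(y),
\]
and let $\alpha^v\in\cA_N$ be the control given by $a_k=a_k^v(Y_{t_k})$. The primal bound is the expected payoff under this control,
\[
\Ul_N(v)\coloneqq\E\bigl[\Phi(Y_T^{\alpha^v})\bigr].
\]
On the dual side, set $B_k=\cG_{h_k}\bar S_{h_k}v_{k+1}$ for $k<N$ and $B_N=\Phi$, and define the residuals
\[
\cR_k(v)\coloneqq B_k-\cG_{h_{k-1}}v_k,\qquad k=1,\dots,N .
\]
The dual bounds are
\[
U_N(v)\coloneqq B_0(y_0)+\sup_{\alpha\in\cA}\E\sum_{k=1}^N\cR_k(v)(Y_{t_k}),
\qquad
\Uu_N(v)\coloneqq B_0(y_0)+\sum_{k=1}^N\sup_{y\in\R^d}\cR_k(v)(y),
\]
where the second may be $+\infty$.

\begin{proposition}[Bounds without remainder]\label{prop:bracket}
For every grid and every candidate,
\[
\Ul_N(v)\leq V_0\leq U_N(v)\leq\Uu_N(v).
\]
\end{proposition}

\begin{proof}
Only the middle inequality needs a proof. For every $\alpha\in\cA$, rearranging the sum gives
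\begin{equation}\label{eq:penalty}
B_0(y_0)+\sum_{k=1}^N\cR_k(v)(Y_{t_k})
=\Phi(Y_T)+\sum_{k=0}^{N-1}\bigl[B_k(Y_{t_k})-\cG_{h_k}v_{k+1}(Y_{t_{k+1}})\bigr].
\end{equation}
Each bracket has nonnegative expectation by Proposition~\ref{prop:onestep}. We conclude by taking expectations and the supremum over $\alpha$.
\end{proof}

In our notation, the upper bound of \cite[Proposition 3.2]{ACLLS} for a smooth candidate is
\[
\mathcal D(v)=\sup_{\alpha\in\cA}\E\Bigl[\Phi(Y_T)+\int_0^T\Bigl(\max_{\Sigma\in\cS}\cL^\Sigma v-\cL^{\alpha_t\alpha_t^\top}v\Bigr)(t,Y_t)\,dt\Bigr].
\]
It is a limiting case of the bounds above.

\begin{proposition}[Smooth candidates]\label{prop:limit}
If $\nabla v$ and $D^2v$ are bounded and Lipschitz on $[0,T]\times\R^d$, then $|U_N(v)-\mathcal D(v)|\leq C_v\max_k\sqrt{h_k}$. In particular, the infimum of $U_N(v)$ along any sequence of grids with vanishing mesh is at most $\mathcal D(v)$.
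\end{proposition}

\begin{proof}
The functions $\cL^\Sigma v$ and their maximum are Lipschitz, uniformly in $\Sigma$, and $\cG_h$ commutes with $\cL^\Sigma$. By It\^o's formula, uniformly in $\alpha$,
\begin{align*}
\E\bigl[(B_k-\cG_{h_k}v_{k+1})(Y_{t_k})\bigr]
&=\E\int_{t_k}^{t_{k+1}}\max_{\Sigma\in\cS}\cL^\Sigma v(t,Y_t)\,dt+O(h_k^{3/2}),\\
\E\bigl[\cG_{h_k}v_{k+1}(Y_{t_{k+1}})-\cG_{h_k}v_{k+1}(Y_{t_k})\bigr]
&=\E\int_{t_k}^{t_{k+1}}\cL^{\alpha_t\alpha_t^\top}v(t,Y_t)\,dt+O(h_k^{3/2}).
\end{align*}
Subtract, sum over $k$, and use \eqref{eq:penalty}.
\end{proof}

\begin{remark}
Passing to this limit can destroy the bound. Let $d=1$ and $A=[\sigma_{\min},\sigma_{\max}]$ with $0<\sigma_{\min}<\sigma_{\max}$, and take $v=u+\varepsilon^{3/2}\cos(y/\varepsilon)$. The error vanishes in $C^1$ as $\varepsilon\to0$. Under the constant variance $(\sigma_{\min}^2+\sigma_{\max}^2)/2$, the running reward in $\mathcal D(v)$ is a fixed positive multiple of $|\partial_{yy}v-\partial_yv|$. Hence $\mathcal D(v)$ grows at least like $\varepsilon^{-1/2}$.
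\end{remark}

\begin{remark}
One has $U_N(0)=\mathcal D(0)=V_0$. A bound containing a supremum over controls can thus be tight merely because it contains the original problem. For this reason we estimate the gap for the larger bound $\Uu_N$.
\end{remark}

\section{The primal-dual gap}
\label{sec:gap}

This section proves the main estimate. We first establish a local property of the loss rates, and use it to bound the loss of piecewise constant controls. We then treat the dual bound, and finally give an example in which the estimate is attained.

\subsection{Local decay of the loss rate}

We use two classical interior estimates. The first is the Krylov-Safonov local maximum principle \cite[Chapter VII]{Lie96}, applied with a measurable maximizing choice of $\Sigma$. The second is the Schauder estimate for convex equations \cite[Part II]{Wan92}, whose elliptic version is \cite[Theorem 8.1]{CC95}.

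\begin{itemize}
\item[\textbf{(LM)}] If $R\leq\sqrt T$ and $\phi\in C^{1,2}(Q_R)$ satisfies $\partial_t\phi+\max_{\Sigma\in\cS}\cL^\Sigma\phi\geq0$, then $\sup_{Q_{R/2}}\phi\leq C\langle\phi^+\rangle_{Q_R}$.

\item[\textbf{(S)}] Let $H(X,z)$ be convex and uniformly elliptic in the symmetric matrix $X$, with
\[
|H(0,z)|\leq K,\qquad|H(X,z)-H(X,z')|\leq K(1+|X|)\,|z-z'|^{1/2}\quad\text{on }Q_1 .
\]
If $\zeta\in C^{1,2}(Q_1)$ solves $\partial_t\zeta+H(D^2\zeta,z)=0$ and $|\zeta|\leq K$, then $\partial_t\zeta$ and $D^2\zeta$ are bounded and $\gamma$-H\"older on $Q_{1/2}$. The exponent $\gamma\in(0,1/2]$ and the bounds depend only on $d$, $K$ and the ellipticity constants.
\end{itemize}

Put $\bar R(t)=\frac12\sqrt{T-t}$. The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:mean}
Let $z=(t,y)$ with $t\in[0,T)$, let $R\leq\bar R(t)$ and let $\Sigma\in\cS$. Then
\[
\sup_{Q_{R/2}(z)}F^\Sigma\leq C\langle F^\Sigma\rangle_{Q_R(z)} .
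\]
\end{lemma}

\begin{lemma}\label{lem:flat}
Let $R\leq\sqrt T$ and $\Sigma\in\cS$, and let $\phi\geq0$ be a bounded solution of $(\partial_t+\cL^\Sigma)\phi=0$ in $Q_R(z)$. Then, for every $s\in(0,1/2]$,
\[
\sup_{Q_{sR}(z)}\phi\leq Cs^4\sup_{Q_R(z)}\phi+C_s\,\phi(z).
\]
\end{lemma}

The following result is a H\"older estimate for the loss rate of a control that is optimal at one point. Its constant is measured by the loss rate of an arbitrary second control, which may be much smaller than the Hessian of $u$.

\begin{proposition}[Decay of the loss rate]\label{prop:decay}
Let $z=(t,y)$ with $t\in[0,T)$, and write $\bar R=\bar R(t)$. Let $\Sigma_0,\Sigma_*\in\cS$ with $F^{\Sigma_*}(z)=0$. For $0<R\leq\bar R$, set
\[
m(R)=\sup_{Q_R(z)}F^{\Sigma_0},\qquad
\mu(R)=R^3\Bigl(\sup_{R\leq R'\leq\bar R}\frac{m(R')}{(R')^3}+\frac L{\bar R^4}\Bigr).
\]
Then, for every $z'=(t',y')$ with $|t'-t|\leq\bar R^2$,
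\begin{equation}\label{eq:decay}
F^{\Sigma_*}(z')\leq C\mu(R)\Bigl[\Bigl(\frac{|z'-z|}R\Bigr)^\gamma+\Bigl(\frac{|z'-z|}R\Bigr)^3\Bigr].
\end{equation}
\end{proposition}

\begin{proof}
All cylinders are centered at $z$. We call a function caloric if it is annihilated by $\partial_t+\cL^{\Sigma_0}$.

\medskip\noindent\emph{Step 1: removing a caloric part.}
For $R\leq\bar R$, consider the heat potential
\[
\zeta_R(\tau,\cdot)=\int_0^\infty P_s^{\Sigma_0}\bigl[(F^{\Sigma_0}\mathbf 1_{Q_R})(\tau+s,\cdot)\bigr]\,ds .
\]
It satisfies $(\partial_t+\cL^{\Sigma_0})\zeta_R=-F^{\Sigma_0}$ in $Q_R$. Gaussian kernel estimates, and Plancherel's theorem for the last term, give on $Q_R$
\begin{equation}\label{eq:pot}
R^{-2}\|\zeta_R\|_\infty+R^{-1}\|\nabla\zeta_R\|_\infty+R^{-1/2}[\nabla\zeta_R]_{1/2}
+\langle|D^2\zeta_R|^2\rangle_{Q_R}^{1/2}\leq Cm(R),
\end{equation}
where $[\,\cdot\,]_{1/2}$ is the H\"older seminorm. The function $u-\zeta_R$ is caloric, hence smooth, in $Q_R$. In particular $\zeta_R\in C^{1,2}(Q_R)$. For $\Sigma\in\cS$, the function
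\begin{equation}\label{eq:psi}
\psi_R^\Sigma\coloneqq(\cL^{\Sigma_0}-\cL^\Sigma)(u-\zeta_R)=F^\Sigma+(\partial_t+\cL^\Sigma)\zeta_R
\end{equation}
is also caloric in $Q_R$, since the coefficients are constant. By \eqref{eq:pot} and the equation for $\zeta_R$,
\begin{equation}\label{eq:close}
\langle|\psi_R^\Sigma-F^\Sigma|\rangle_{Q_R}\leq Cm(R).
\end{equation}
Fix $\Sigma$, and write $\psi_R=\psi_R^\Sigma$ and $n(R)=\langle F^\Sigma\rangle_{Q_R}$. Since $F^\Sigma\geq0$, applying (LM) to $\pm\psi_R$ yields
\begin{equation}\label{eq:twosided}
-C_1m(R)\leq\psi_R\leq C\bigl(n(R)+m(R)\bigr)\quad\text{on }Q_{R/2}.
\end{equation}

\medskip\noindent\emph{Step 2: a Harnack inequality without time lag.}
We claim that
\begin{equation}\label{eq:harnack}
n(R)\leq C\bigl(\psi_R(z)^++\mu(R)\bigr).
\end{equation}
Let $K\geq4$ and suppose that $KR\leq\bar R$. Apply Lemma~\ref{lem:flat} with $s=2/K$ to the nonnegative caloric function $\psi_{KR}+C_1m(KR)$ on $Q_{KR/2}$. Together with \eqref{eq:close} and \eqref{eq:twosided} at scale $KR$, this gives
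\begin{equation}\label{eq:rec1}
n(R)\leq C_2K^{-4}n(KR)+C_K\bigl(\psi_{KR}(z)^++m(KR)\bigr),
\end{equation}
where $C_2$ does not depend on $K$. By \eqref{eq:close} at both scales and (LM) applied to $\psi_{KR}-\psi_R$ in $Q_R$,
\begin{equation}\label{eq:rec2}
\psi_{KR}(z)\leq\psi_R(z)+C_K\,m(KR).
\end{equation}

Now fix $K=\max(4,2C_2)$, so that $C_2K^{-4}\leq(2K^3)^{-1}$. Given $R\leq\bar R$, let $J\geq0$ be the largest integer with $K^JR\leq\bar R$. For $j\leq J$ we have $m(K^jR)\leq K^{3j}\mu(R)$, and hence, by \eqref{eq:rec2},
\[
\psi_{K^jR}(z)^+\leq\psi_R(z)^++CK^{3j}\mu(R).
\]
Moreover, $n(K^JR)\leq CL/\bar R\leq CK^{3J}\mu(R)$ by \eqref{eq:reg}. Iterating \eqref{eq:rec1}, we obtain
\[
n(R)\leq C2^{-J}\mu(R)+C\sum_{j=0}^{J-1}(2K^3)^{-j}\bigl(\psi_R(z)^++K^{3j}\mu(R)\bigr),
\]
which proves \eqref{eq:harnack}.

\medskip\noindent\emph{Step 3: the equation for the potential.}
Write $\mu=\mu(R)$. By \eqref{eq:twosided} and \eqref{eq:harnack}, $|\psi_R^\Sigma|\leq C(\psi_R^\Sigma(z)^++\mu)$ on $Q_{R/2}$. By the interior derivative estimates for caloric functions, $\psi_R^\Sigma$ is Lipschitz on $Q_{R/4}$ with constant $CR^{-1}(\psi_R^\Sigma(z)^++\mu)$. If $c_0\leq1/4$ is small enough, it follows that $\psi_R^\Sigma(z)^++\mu\leq2(\psi_R^\Sigma(z')^++\mu)$ for all $z'\in Q_{c_0R}$. Thus, uniformly in $\Sigma\in\cS$,
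\begin{equation}\label{eq:rellip}
|\psi_R^\Sigma(z')-\psi_R^\Sigma(z'')|\leq C\,\frac{|z'-z''|}R\bigl(\psi_R^\Sigma(z')^++\mu\bigr),
\qquad z',z''\in Q_{c_0R}.
\end{equation}
Since $\min_{\Sigma\in\cS}F^\Sigma=0$, identity \eqref{eq:psi} shows that $\partial_t\zeta_R+H(D^2\zeta_R,z')=0$, where
\[
H(X,z')=\max_{\Sigma\in\cS}\Bigl\{\tfrac12\Tr[\Sigma X]+b(\Sigma)\cdot\nabla\zeta_R(z')-\psi_R^\Sigma(z')\Bigr\}.
\]
This operator is convex and uniformly elliptic. We have $\psi_R^{\Sigma_0}=0$, $\psi_R^\Sigma\geq-C\mu$ and $|\nabla\zeta_R|\leq C\mu$ on $Q_{c_0R}$, so that $|H(0,z')|\leq C\mu$. Comparison with $\Sigma_0$ shows that any maximizer $\Sigma$ at $(X,z')$ satisfies $\psi_R^\Sigma(z')\leq C(\mu+|X|)$. Using this maximizer at $(X,z'')$, and then exchanging $z'$ and $z''$, we deduce from \eqref{eq:pot} and \eqref{eq:rellip} that
\[
|H(X,z')-H(X,z'')|\leq C(\mu+|X|)\Bigl(\frac{|z'-z''|}R\Bigr)^{1/2},\qquad z',z''\in Q_{c_0R}.
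\]

Rescale $Q_{c_0R}$ to $Q_1$ and divide $\zeta_R$ by $(c_0R)^2\mu$. Then (S) applies with a constant depending only on the model. Together with \eqref{eq:pot}, it shows that on $Q_{c_0R/2}$ the function $(\partial_t+\cL^{\Sigma_*})\zeta_R$ is bounded by $C\mu$ and has $\gamma$-H\"older seminorm at most $C\mu R^{-\gamma}$. Since $F^{\Sigma_*}(z)=0$, \eqref{eq:psi} gives $\psi_R^{\Sigma_*}(z)\leq C\mu$. By \eqref{eq:psi} and \eqref{eq:rellip},
\begin{equation}\label{eq:near}
F^{\Sigma_*}(z')=F^{\Sigma_*}(z')-F^{\Sigma_*}(z)\leq C\mu(R)\Bigl(\frac{|z'-z|}R\Bigr)^\gamma,
\qquad z'\in Q_{c_0R/2}.
\end{equation}

\medskip\noindent\emph{Step 4: distant points.}
If $c_0R/2\leq|z'-z|\leq c_0\bar R/4$, apply \eqref{eq:near} at the scale $R'=4|z'-z|/c_0\in[R,\bar R]$ and use $\mu(R')\leq(R'/R)^3\mu(R)$. If $|z'-z|>c_0\bar R/4$, then \eqref{eq:reg} gives $F^{\Sigma_*}(z')\leq CL/\bar R\leq C(\bar R/R)^3\mu(R)$. In both cases \eqref{eq:decay} follows.
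\end{proof}

\subsection{The primal problem}

From now on we use the grid
\begin{equation}\label{eq:grid}
t_k=T-T\Bigl(1-\frac kN\Bigr)^4,\qquad k=0,\dots,N .
\end{equation}
With $n=N-k$, one has $T-t_k=Tn^4/N^4$ and $h_k=T(n^4-(n-1)^4)/N^4$. Hence $h_k/(T-t_k)$ increases with $k$, and for $k<N$ (with $k\geq1$ in the last inequality)
\begin{equation}\label{eq:gridfacts}
\frac{h_k}{T-t_k}\leq\frac4{N-k},\qquad
\frac{h_k}{\sqrt{T-t_k}}\leq\frac{4\sqrt T}N,\qquad
0\leq\frac{h_{k-1}-h_k}{\sqrt{T-t_k}}\leq\frac{14\sqrt T}{N^2}.
\end{equation}
For $M\geq1$, the set
\[
I(M)=\bigl\{k<N:\ 6M\sqrt{h_k}\leq\bar R(t_k)\bigr\}
\]
is therefore an initial segment of indices, possibly empty. Given $\alpha\in\cA_N$, write
\[
Z_k=(t_k,Y_{t_k}),\qquad\Sigma_k=a_ka_k^\top,\qquad m_k(R)=\sup_{Q_R(Z_k)}F^{\Sigma_k}.
\]
The next lemma bounds the loss rate of $\alpha$ near its trajectory in terms of its actual loss.

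\begin{lemma}\label{lem:sum}
For every $\alpha\in\cA_N$ and $M\geq1$,
\[
\sum_{k\in I(M)}h_k\,\E\bigl[m_k(M\sqrt{h_k})\bigr]\leq C\Bigl(\ell(\alpha)+\frac{LM^2}N\Bigr).
\]
\end{lemma}

\begin{proof}
Fix a smooth probability density $\rho(\tau,x)$ supported in $Q_1(0)$, even in $x$, and bounded below by a positive constant on $Q_{1/2}(0)$. Set
\[
f^{[s]}(t,y)=\int f(t+s^2\tau,y+sx)\,\rho(\tau,x)\,d\tau\,dx .
\]
Let $k\in I(M)$ and $t\in[t_k,t_{k+1}]$. For $s\leq\bar R(t_k)$, the times involved in $u^{[s]}(t,\cdot)$ are at distance at least $(T-t_k)/2$ from $T$. Differentiating in $s$ and using the evenness of $\rho$ and \eqref{eq:reg}, we get $|\partial_su^{[s]}|\leq CLs/\sqrt{T-t_k}$. Hence
\begin{equation}\label{eq:moll}
\|u^{[s]}(t,\cdot)-u^{[s']}(t,\cdot)\|_\infty\leq\frac{CL\,(s^2-(s')^2)}{\sqrt{T-t_k}},
\qquad0\leq s'\leq s\leq\bar R(t_k).
\end{equation}

Put $R=M\sqrt{h_k}$ and $s_k=6R$. Given $\cF_{t_k}$, the event $|Y_t-Y_{t_k}|\leq\sqrt{h_k}$ has probability at least $c$. On this event $Q_{2R}(Z_k)\subset Q_{s_k/2}(t,Y_t)$, so Lemma~\ref{lem:mean} gives $(F^{\Sigma_k})^{[s_k]}(t,Y_t)\geq c\,m_k(R)$. Since $(\partial_t+\cL^{\Sigma_k})u^{[s_k]}=-(F^{\Sigma_k})^{[s_k]}\leq0$, It\^o's formula yields
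\[
c\,h_k\,\E[m_k(R)]\leq\E\bigl[u^{[s_k]}(Z_k)-u^{[s_k]}(Z_{k+1})\bigr].
\]
Sum over $I(M)=\{0,\dots,n\}$. The right-hand sides add up to
\[
\E\bigl[u^{[s_0]}(Z_0)-u^{[s_n]}(Z_{n+1})\bigr]+\sum_{k=1}^n\E\bigl[(u^{[s_k]}-u^{[s_{k-1}]})(Z_k)\bigr].
\]
By \eqref{eq:moll} with index $k-1$ and \eqref{eq:gridfacts}, each term of the last sum is at most $CLM^2/N^2$. By \eqref{eq:moll} with $s'=0$, the first expectation is at most $V_0-\E[u(Z_{n+1})]+CLM^2/N$. Finally, $\E[u(Z_{n+1})]\geq\E[\Phi(Y_T)]$ because the loss rates are nonnegative.
\end{proof}

\begin{proposition}[Loss of a piecewise constant control]\label{prop:primal}
On the grid \eqref{eq:grid}, every $\alpha\in\cA_N$ satisfies
\begin{equation}\label{eq:primal}
\ell(\alpha)\leq\frac{CL}N+2\sum_{k=0}^{N-1}\E\Bigl[\bigl(S_{h_k}u_{k+1}-P_{h_k}^{\Sigma_k}u_{k+1}\bigr)(Y_{t_k})\Bigr].
\end{equation}
In particular, $0\leq V_0-\sup_{\alpha\in\cA_N}\E[\Phi(Y_T)]\leq CL/N$.
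\end{proposition}

\begin{proof}
Let $\Delta_k=(u_k-S_{h_k}u_{k+1})(Y_{t_k})$. By telescoping, $\ell(\alpha)$ equals $\sum_k\E[\Delta_k]$ plus the sum appearing in \eqref{eq:primal}. As $\ell(\alpha)$ is finite, it suffices to show that
\begin{equation}\label{eq:absorb}
\sum_{k=0}^{N-1}\E[\Delta_k]\leq\tfrac12\ell(\alpha)+\frac{CL}N .
\end{equation}

Let $M\geq1$, $k\in I(M)$, $R=M\sqrt{h_k}$ and $\bar R=\bar R(t_k)$. For each value of $Z_k$ there is $a_*\in A$ such that $\Sigma_*=a_*a_*^\top$ has zero loss rate at $Z_k$. Apply Proposition~\ref{prop:decay} at $Z_k$ with $\Sigma_0=\Sigma_k$, and call $\mu_k$ the corresponding function $\mu$. By \eqref{eq:step} and Gaussian moment bounds,
\[
\Delta_k\leq\int_0^{h_k}P_s^{\Sigma_*}F^{\Sigma_*}(t_k+s,\cdot)(Y_{t_k})\,ds\leq CM^{-\gamma}h_k\,\mu_k(R).
\]
For $R'\in[R,\bar R]$, let $j\geq0$ be the least integer with $2^jR\geq R'$. If $k\in I(2^jM)$, then $(R/R')^3m_k(R')\leq8^{1-j}m_k(2^jR)$. Otherwise $R'>\bar R/12$, and $m_k(R')\leq CL/\bar R$ by \eqref{eq:reg}. Thus
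\[
\mu_k(R)\leq C\sum_{j\geq0:\ k\in I(2^jM)}8^{-j}\,m_k\bigl(2^jM\sqrt{h_k}\bigr)+\frac{CLM^3h_k^{3/2}}{(T-t_k)^2}.
\]
By \eqref{eq:gridfacts}, $h_k^{5/2}(T-t_k)^{-2}\leq CN^{-1}(N-k)^{-3/2}$, whose sum over $k$ is at most $C/N$. Applying Lemma~\ref{lem:sum} with $2^jM$ in place of $M$, we obtain
\begin{align*}
\sum_{k\in I(M)}\E[\Delta_k]
&\leq CM^{-\gamma}\Bigl[\sum_{j\geq0}8^{-j}\Bigl(\ell(\alpha)+\frac{4^jLM^2}N\Bigr)+\frac{LM^3}N\Bigr]\\
&\leq C_3M^{-\gamma}\ell(\alpha)+\frac{CLM^3}N ,
\end{align*}
with $C_3$ independent of $M$.

If $k\notin I(M)$, then $N-k<576M^2$ by \eqref{eq:gridfacts}. By \eqref{eq:step} and \eqref{eq:reg},
\[
\sum_{k\notin I(M)}\Delta_k\leq\sum_{k\notin I(M)}\int_{t_k}^{t_{k+1}}\frac{CL\,dt}{\sqrt{T-t}}\leq\frac{CLM^4}{N^2}.
\]
Fixing $M$ so that $C_3M^{-\gamma}\leq1/2$ proves \eqref{eq:absorb}. The last assertion follows by taking $\alpha=\alpha^u$, for which the sum in \eqref{eq:primal} vanishes.
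\end{proof}

\subsection{Length of the a posteriori interval}

We now combine Proposition~\ref{prop:primal} with an estimate of the residuals.

\begin{theorem}[Gap in terms of the value error]\label{thm:main}
Assume \textup{(H1)} and \textup{(H2)}, and use the grid \eqref{eq:grid}. For every $N\geq1$ and every candidate $v$, the interval $[\Ul_N(v),\Uu_N(v)]$ contains $V_0$, and
\begin{equation}\label{eq:main}
\Uu_N(v)-\Ul_N(v)\leq\frac{CL}N+6\sum_{k=1}^N\|v_k-u_k\|_\infty ,
\end{equation}
where $C$ depends only on $d$, $T$, $r$ and $A$.
\end{theorem}

\begin{proof}
The inclusion is Proposition~\ref{prop:bracket}. Write $e_k=v_k-u_k$. Under $\alpha^v$, the matrix $a_k$ maximizes $P_{h_k}^{aa^\top}v_{k+1}(Y_{t_k})$. Hence, at the point $Y_{t_k}$,
\begin{equation}\label{eq:greedy}
S_{h_k}u_{k+1}-P_{h_k}^{\Sigma_k}u_{k+1}
\leq\max_{a\in A}\bigl(P_{h_k}^{\Sigma_k}-P_{h_k}^{aa^\top}\bigr)e_{k+1}\leq2\|e_{k+1}\|_\infty .
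\end{equation}
Proposition~\ref{prop:primal} gives $V_0-\Ul_N(v)\leq CL/N+4\sum_k\|e_k\|_\infty$.

For the upper bound, consider first $v=u$. By \eqref{eq:step}, $\bar S_{h_k}u_{k+1}\leq u_k$. Since $(\cG_h)$ is a heat semigroup, \eqref{eq:reg} and \eqref{eq:gridfacts} give, for $1\leq k<N$,
\[
\cR_k(u)\leq(\cG_{h_k}-\cG_{h_{k-1}})u_k\leq C(h_{k-1}-h_k)\|D^2u_k\|_\infty\leq\frac{CL}{N^2}.
\]
In the same way, $B_0(y_0)\leq\cG_{h_0}u_0(y_0)\leq V_0+CL/N$. Finally, $\cR_N(u)=\Phi-\cG_{h_{N-1}}\Phi\leq CL/N^2$, because $h_{N-1}=T/N^4$. Thus $\Uu_N(u)\leq V_0+CL/N$.

For a general candidate, the subadditivity of $\bar S_h$ gives
\begin{equation}\label{eq:pert}
\cR_k(v)\leq\cR_k(u)+\cG_{h_k}\bar S_{h_k}e_{k+1}-\cG_{h_{k-1}}e_k,\qquad1\leq k<N .
\end{equation}
The terms $B_0$ and $\cR_N$ change by at most $\|e_1\|_\infty$ and $\|e_N\|_\infty$ respectively. Therefore $\Uu_N(v)\leq\Uu_N(u)+2\sum_k\|e_k\|_\infty$, and \eqref{eq:main} follows.
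\end{proof}

Accuracy of the derivatives is not needed, but it shortens the interval when it is available. For a function $e$ on $[0,T]\times\R^d$, let $\|e\|_0=\|e\|_\infty$, let $\|e\|_1$ be the sum of $\|e\|_0$ and the Lipschitz constant of $e$ for the parabolic distance, and, for $e\in C^{1,2}$, let $\|e\|_2=\sup(|e|+|\partial_te|+|\nabla e|+|D^2e|)$.

\begin{corollary}[Space-time candidates]\label{cor}
Let $\beta\in\{0,1,2\}$, and let $v$ be a Borel function on $[0,T]\times\R^d$ with $\|v-u\|_\beta\leq\delta$, where $0<\delta\leq L$. On the grids \eqref{eq:grid},
\[
\inf_{N\geq1}\bigl(\Uu_N(v)-\Ul_N(v)\bigr)\leq CL\Bigl(\frac\delta L\Bigr)^{2/(4-\beta)} .
\]
The exponents are $1/2$, $2/3$ and $1$ respectively.
\end{corollary}

\begin{proof}
For $h\leq T$ and $\Sigma\in\cS$, the functions $P_h^\Sigma e_k-e_k$ and $\cG_he_k-e_k$ are bounded by $C\delta h^{\beta/2}$, and $|e_{k+1}-e_k|\leq C\delta h_k^{\beta/2}$. The middle term of \eqref{eq:greedy} is thus at most $C\delta h_k^{\beta/2}$, and the perturbation in \eqref{eq:pert} is at most $C\delta h_{k-1}^{\beta/2}$. By concavity, $\sum_kh_k^{\beta/2}\leq CN^{1-\beta/2}$. The preceding proof then bounds the gap by $C(L/N+\delta N^{1-\beta/2})$. Take $N=\lceil(L/\delta)^{2/(4-\beta)}\rceil$.
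\end{proof}

\begin{remark}
Neither $\delta$ nor $\beta$ has to be known. Every $N$ gives a valid interval, so the intervals obtained for $N=1,2,4,\dots$ may be intersected.
\end{remark}

\subsection{Sharpness}

Both terms in \eqref{eq:main} are needed, already for one asset and a fixed payoff.

\begin{proposition}[Both terms are attained]\label{prop:sharp}
Let $d=1$, $r=0$, $y_0=0$ and $A=[\sigma_{\min},\sigma_{\max}]$ with $0<\sigma_{\min}<\sigma_{\max}$. There is a Lipschitz payoff $\Phi$ such that, on the grid \eqref{eq:grid} with any $N\geq2$,
\begin{equation}\label{eq:lower}
\ell(\alpha)\geq c/N\qquad\text{for all }\alpha\in\cA_N .
\end{equation}
Moreover, for every $N\geq2$ and $\delta\geq0$, some candidate with $\max_k\|v_k-u_k\|_\infty\leq\delta$ satisfies
\[
\Uu_N(v)-\Ul_N(v)\geq c\,(N^{-1}+N\delta).
\]
\end{proposition}

\begin{proof}
Let $\kappa=(\sigma_{\min}^2+\sigma_{\max}^2)/4$. Put $\sigma_*(x)=\sigma_{\max}$ for $x<0$ and $\sigma_*(x)=\sigma_{\min}$ for $x\geq0$, and define
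\[
\nu(x)=1-\frac{2\kappa}{\sigma_*(x)^2},\qquad
q(x)=\frac{e^{\nu(x)x}-1}{\nu(x)},\qquad
u(t,y)=y+\int_0^{y+\kappa t}q(x)\,dx .
\]
Since $\nu>0$ on the negative half-line and $\nu<0$ on the positive one, $q$ is bounded and $C^1$, has the sign of $x$, and satisfies $q'=1+\nu q$. Thus $u$ is $C^{1,2}$ with bounded derivatives, and
\[
-(\partial_t+\cL^{\sigma^2})u=\kappa\,q(x)\Bigl(\frac{\sigma^2}{\sigma_*(x)^2}-1\Bigr),\qquad x=y+\kappa t .
\]
This is nonnegative for $\sigma\in A$ and vanishes for $\sigma=\sigma_*(x)$. Hence $u$ solves \eqref{eq:bsb} and is the value function for $\Phi=u(T,\cdot)$. For each $\sigma\in A$, we have $F^{\sigma^2}\geq c\min(|x|,1)$ on at least one of the two half-lines.

Fix $\alpha\in\cA_N$. Let $X_t=Y_t+\kappa t$, which has bounded drift, and let $\lambda$ be its local time at zero. By Tanaka's formula, $\E[\lambda_s]\geq\E|X_s|-Cs\geq c\sqrt s-Cs$. Choosing $s$ small gives $\E[\lambda_{T/2}]\geq c$.

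Suppose that $t_k\leq T/2$. Then $k\leq N-2$, and $h_k$ and $h_{k+1}$ are comparable to $h=T/N$. Let $p_k$ be the probability that $X$ vanishes somewhere on $[t_k,t_{k+1}]$. Conditionally on the past at the first such zero, $|X_{t_{k+1}}|$ has mean at most $C_4\sqrt h$. Tanaka's formula and Markov's inequality give
\[
\E[\lambda_{t_{k+1}}-\lambda_{t_k}]\leq C\sqrt h\,p_k,\qquad
\mathbb P\bigl(|X_{t_{k+1}}|\leq2C_4\sqrt h\bigr)\geq p_k/2 .
\]
On the last event, and given $\cF_{t_{k+1}}$, the value of $X$ at any time in the second half of the next step is Gaussian, with mean $O(\sqrt h)$ and variance comparable to $h$. It lies in each of the intervals $\pm[\sqrt h,2\sqrt h]$ with probability at least $c$. That step therefore contributes at least $ch^{3/2}p_k$ to \eqref{eq:loss}. Summing over $k$ gives $\ell(\alpha)\geq ch\,\E[\lambda_{T/2}]$, which proves \eqref{eq:lower}.

Now take $v_k=u_k+(-1)^k\delta\operatorname{sgn}(y)$. As $y\to\pm\infty$, we have $\cR_k(u)(y)\to0$, because $\partial_{yy}u\to0$ and a single volatility is optimal on each half-line. Consequently $\sup\cR_k(v)\geq2\delta$ for $k<N$, and $\sup\cR_N(v)\geq\delta$. Since $u$ has bounded derivatives, $B_0(0)\geq V_0-C/N-\delta$. The gap is thus at least $2(N-1)\delta-C/N$. By \eqref{eq:lower}, it is also at least $c/N$. A convex combination of these two bounds concludes the proof.
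\end{proof}

\section{Numerical evaluation}
\label{sec:num}

We close with the effect of the approximations made in practice. No numerical experiments are reported here.

The control $\alpha^v$ can be simulated with exact Gaussian transitions. Replacing the selectors $a_k^v$ by any $A$-valued actor preserves the lower bound. If the actor misses the maximum at step $k$ by $\eta_k$ on average along its own trajectories, then \eqref{eq:primal} and \eqref{eq:greedy} show that \eqref{eq:main} holds with the additional term $2\sum_k\eta_k$.

The bound $\Uu_N(v)$ is built from Gaussian expectations and from maxima which all enter with a positive sign. For a continuous candidate, replace each expectation by an empirical mean over an independent sample. By Jensen's inequality, the resulting random variable has expectation at least $\Uu_N(v)$. The sampling bias is therefore upward, unlike the optimization bias of the resimulated duals discussed in \cite[Section 4.4]{ACLLS}. This requires the maxima over $\Sigma\in\cS$ and $y\in\R^d$ to be computed or bounded from above. These are global optimization problems, and we make no claim about their cost in high dimension.

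\appendix
\section{Technical proofs}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
The increments of $Y$ do not depend on its starting point. Hence $u(t,\cdot)$ is $L$-Lipschitz, and $|u(t,\cdot)-\Phi|\leq CL\sqrt{T-t}$ for $t\geq-2T$. With $R=\frac12\sqrt{T-t}$ and $t\geq-T$, the oscillation of $u$ over $Q_R(t,y)$ is therefore at most $CLR$.

By dynamic programming \cite{FS06}, $u$ is a continuous viscosity solution of \eqref{eq:bsb}. By (H1), this is a uniformly parabolic Bellman equation with constant coefficients. The Evans-Krylov theorem \cite{Kry87,Wan92} states that such solutions are $C^{1,2}$ in the interior and satisfy
\[
R^2\bigl(|\partial_tu|+|D^2u|\bigr)(t,y)\leq C\operatorname*{osc}_{Q_R(t,y)}u .
\]
This gives \eqref{eq:reg}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
For small $s>0$, set $w_s(\tau,\cdot)=P_s^\Sigma u(\tau+s,\cdot)$. For every $\Sigma'\in\cS$,
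\[
(\partial_t+\cL^{\Sigma'})w_s(\tau,\cdot)=-P_s^\Sigma F^{\Sigma'}(\tau+s,\cdot)\leq0 .
\]
Choosing at each point a $\Sigma'$ with $F^{\Sigma'}=0$, we see that $\phi_s=(u-w_s)/s$ satisfies the hypothesis of (LM) in $Q_R(z)$. By \eqref{eq:step} and \eqref{eq:reg}, $\phi_s$ is nonnegative and converges pointwise and boundedly to $F^\Sigma$ on $Q_R(z)$ as $s\to0$. It remains to pass to the limit in (LM).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
After translation, scaling and normalization, we may assume that $z=0$, $R=1$ and $\sup_{Q_1}\phi=1$. The coefficients then range over a compact, uniformly elliptic family. By interior estimates, the derivatives of $\phi$ of each order are locally bounded in $Q_1$, uniformly over this family.

Suppose first that $\phi(0)=0$. By the strong maximum principle, $\phi$ vanishes on $Q_1\cap\{t\geq0\}$. All its derivatives thus vanish at the origin, and Taylor's formula gives $\sup_{Q_s}\phi\leq C_5s^4$ for $s\leq1/2$.

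We claim that the lemma holds with $C=2C_5$. Otherwise, for some fixed $s$, there would be normalized solutions $\phi_n$ with $\sup_{Q_s}\phi_n>2C_5s^4+n\phi_n(0)$. Then $\phi_n(0)\to0$. Along a subsequence, the coefficients converge and $\phi_n$ converges locally uniformly to a solution $\phi$ with $0\leq\phi\leq1$, $\phi(0)=0$ and $\sup_{Q_s}\phi\geq2C_5s^4$. This contradicts the previous paragraph.
\end{proof}

\end{document}
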